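\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\Ex}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}

\title{\bfseries Profile Chernoff Information and Sharp Exact Recovery\\ for Multiview Rank Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much information survives when independent item values are replaced by their ranks, and we derive the sharp threshold for exact clustering of the resulting rankings. Each of the $n$ items may have its own nonparametric law. The governing quantity is the Chernoff information between two raw laws, minimized over increasing changes of scale. If the item log-densities are Lipschitz on the pooled quantile scale, the optimal error exponent of the ranks equals this quantity up to a factor $1\pm\eps$ and an additive constant that does not depend on $n$. Under H\"older smoothness $\beta<1$ the additive term is of order $n^{(1-\beta)/(1+\beta)}$, and this order cannot be improved. The dimension-free statement also holds for Thurstone and Plackett--Luce laws with bounded utilities. Consequently, exact recovery of $m$ subjects becomes possible when the least pairwise information passes $\log m$. In the Lipschitz class, with up to nearly $m^{2/3}$ items per view, a polynomial-time estimator attains this threshold without knowing the item laws, the noise level, or the group count.
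\end{abstract}
\noindent\textbf{Keywords:} ranks; random utility models; multiview clustering; Chernoff information; exact partition recovery; permanents.

\section{Introduction}

We consider subjects who each rank the items in several views, and ask when the latent group of every subject can be recovered. Ranking protects against an unknown response scale, and groups that differ only by such a scale have identical rank laws. The question is whether ranking removes anything more.

\citet{CCMY} study this problem through Spearman scores against fixed references. They stress that features removed by ranking are outside the target, and that noise must be controlled under the actual ranking law. Their guarantees assume separated mean scores and a supplied noise radius. Their necessary and sufficient conditions are compared, up to constants, in one model of independent pair swaps. The same questions for general item laws, and the sharp constant, are left open.

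For raw observations, it is known that Chernoff information governs clustering error \citep{Dreveton}. Sharp results cover Gaussian mixtures \citep{ChenYang} and latent class models \citep{LyuGu}. For rankings, \citet{NguyenZhang} give sufficient conditions for spectral learning of Plackett--Luce mixtures. Thus neither the role of Chernoff information nor spectral initialization followed by likelihood classification is new. The difficulty is that a rank probability is an $n$-fold ordered integral, and the affinity of two rank laws does not factor over items.

Classical results on the sufficiency of ranks treat two extreme regimes. \citet{Hajek} proved sufficiency in the Bahadur sense for testing randomness against fixed two-sample alternatives. There the error exponent has order $n$, as it does in the large deviation theory of permutations \citep{Borga}. \citet{BickelRitov} proved local asymptotic normality of ranks in transformation models with a finite-dimensional parameter; see also \citet{HallinWerker} and \citet{Hoff}. There the exponent is bounded. Exact recovery requires exponents of order $\log m$, for two models that may differ in every item and of which neither is exchangeable. When $n$ is a power of $m$, even a remainder of order $\log n$ would destroy the sharp constant.

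Our main result covers all these scales at once. For two product laws $P,Q$, let $e^{-\Ex}$ be the least total error of a rank test between them. Let $\I$ be the smallest raw Chernoff information obtainable by applying one increasing map to all items of $Q$. For H\"older smoothness $\beta\le1$ we prove
\[
(1-\eps)\,\I-C\,n^{(1-\beta)/(1+\beta)}\ \le\ \Ex\ \le\ (1+\eps)\,\I+C,
\]
and we show that the power of $n$ is optimal. With one derivative, ranking therefore costs no more in the error exponent than an unfavorable choice of scale. With less, there are models whose raw values are easily distinguished under every choice of scale, but whose ranks cannot be distinguished consistently.

The proof dominates a rank law by a small family of measures that factor over positions. A permanent inequality is then used twice: along columns to obtain the domination, and along rows to return to a product over items. The inequality adapts a bound of \citet{HanNW} for permutation mixtures; see also the approximation of \citet{McCullagh}.

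Section~\ref{sec:method} defines the model, the information, and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} records their limits. All proofs are in the appendix. No simulations are reported.

\section{Methodology}\label{sec:method}

\subsection{Item values, ranks, and the recovery target}

A model for one view is a product $P=P_1\otimes\cdots\otimes P_n$ of laws with positive densities on a common interval. We observe the ordering $\sigma\in\mathfrak S_n$, where $\sigma(j)$ is the item with the $j$th smallest value. Its law is denoted by $P^\circ$. For an increasing homeomorphism $h$ between intervals, $hP$ is the law obtained by applying $h$ to every item. Clearly $(hP)^\circ=P^\circ$. Taking for $h$ the average of the $n$ distribution functions puts $P$ in \emph{standard form}, in which the densities $p_i$ live on $[0,1]$ and
\begin{equation}\label{eq:standard}
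\frac1n\sum_{i=1}^n p_i(u)=1\qquad(0<u<1).
\end{equation}

A multiview model is a product of $T$ such models, with $n_1,\ldots,n_T$ items. Each view has its own ordering and its own map, so that $h=(h_1,\ldots,h_T)$. There are $m$ independent subjects. Each belongs to group $k\le K_0$ with probability $\pi_k\ge\pi_{\min}>0$, and its orderings then follow $(P^k)^\circ$. Exact recovery means returning the partition of the subjects by group.

\subsection{Profile Chernoff information}

For finite measures put $\ov(P,Q)=\int\min(dP,dQ)$. For probability laws this is the least sum of the two error probabilities of a test. With $B_s(P,Q)=-\log\int dP^{1-s}dQ^s$, define
\begin{equation}\label{eq:info}
\Ex(P,Q)=-\log\ov(P^\circ,Q^\circ),\qquad
\I(P,Q)=\inf_h\ \sup_{0<s<1}B_s(P,hQ).
\end{equation}
We call $\I$ the \emph{profile Chernoff information}. The maps $h$ send the interval of $Q$ onto that of $P$ in each view, so $\I$ does not depend on the scales in which the models are written. It involves no ranks, because
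\[
B_s(P,hQ)=\sum_{t=1}^T\sum_{i=1}^{n_t}B_s(P_{ti},h_tQ_{ti})
\]
is a sum of logarithms of one-dimensional integrals.

Matching the pooled quantiles does not generally attain the infimum. Let $P$ have iid uniform items, and give half the items of $Q$ each of the densities $1\pm(u-\frac12)$. Both models are in standard form. A change of scale replaces the uniform density by any positive density $p$. The derivative of $B_s$ at $p\equiv1$ vanishes only if $\sum_i q_i^s/\int q_i^s$ is constant, which fails for every $s\in(0,1)$. Since the maximizing $s$ is unique, a small change of scale strictly lowers the Chernoff information.

\subsection{The histogram rank-likelihood estimator}\label{sec:est}

In a view with $n$ items, identify rank $j$ with the interval $((j-1)/n,j/n]$. Group the ranks into consecutive bins containing between $\sqrt n$ and $3\sqrt n$ ranks. Represent an item by the uniform density on the bin containing its rank. A subject is thus a vector $Z$ in the Hilbert space $\bigoplus_{t,i}L^2[0,1]$. Put $r_m=(\log m)^{1/8}$ and $M_m=\max(2,\log\log m)$, and split the subjects into two halves. On one half, of size $m'$, proceed as follows.

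\begin{enumerate}
\item Project the vectors $Z$ onto the leading $\lceil r_m\rceil$ eigenvectors of their uncentered second-moment matrix.
\item Call a projected point \emph{dense} if at least $m'/\sqrt{r_m}$ projected points lie within distance $2r_m$ of it. Select a maximal set of dense points with mutual distances greater than $6r_m$. Its size is $\widehat K$.
\item Project each coordinate of each selected point onto the convex set of bin-constant densities with values in $[1/M_m,M_m]$. This gives product laws $\widehat P^1,\ldots,\widehat P^{\widehat K}$.
\item Assign each subject of the other half to a maximizer of $(\widehat P^k)^\circ(\sigma)$.
\end{enumerate}

Then exchange the halves, and match the two sets of selected points by nearest neighbors. If either half has no dense point, return one group.

The estimator takes polynomially many arithmetic and eigenvalue operations. For Step 4, let $U(l,j)$ be the probability that the items $\sigma(1),\ldots,\sigma(j)$ of a view fall in the first $l$ bins in increasing order. Then $U(0,j)=\mathbf 1\{j=0\}$ and
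\[
U(l,j)=\sum_{j'\le j}\frac{U(l-1,j')}{(j-j')!}\prod_{j'<a\le j}\widehat P_{\sigma(a)}(\text{bin }l),
\]
so the fitted rank likelihood is computed exactly.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Smoothness on the pooled scale]\label{as:holder}
For some $0<\beta\le1$ and $L>0$, in every view the standard-form densities satisfy
\[
|\log p_i(u)-\log p_i(v)|\le L|u-v|^\beta .
\]
\end{assumption}

This condition is invariant under changes of scale, and it implies $e^{-L}\le p_i\le e^L$. It requires no common shape and no stochastic ordering of the items. Logistic noise with bounded utilities satisfies it with $\beta=1$. Write
\[
\kappa=\sum_{t=1}^T n_t^{(1-\beta)/(1+\beta)},
\]
so that $\kappa=T$ when $\beta=1$. The two most familiar random utility models have unbounded likelihood ratios and are treated separately.

\begin{assumption}[Thurstone or Plackett--Luce view]\label{as:loc}
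There is one view, with item values $\theta_i+\xi_i$ and $|\theta_i|\le L$. The $\xi_i$ are iid standard normal in all models compared, or iid standard Gumbel in all models compared.
\end{assumption}

\subsection{Information retained by ranks}

\begin{theorem}[The error exponent of ranks]\label{th:main}
For every $\eps\in(0,1)$ there is $C=C(\eps,\beta,L)$ with the following property. For all $T,n_1,\ldots,n_T$ and all $P,Q$ satisfying Assumption~\ref{as:holder},
\[
(1-\eps)\,\I(P,Q)-C\kappa\ \le\ \Ex(P,Q)\ \le\ (1+\eps)\,\I(P,Q)+C.
\]
\end{theorem}

The upper bound is data processing combined with a converse to Chernoff's bound. The lower bound is the substantive part. It says that one rank test achieves the exponent of a statistician who sees the raw values on the least favorable scales and is told those scales. No relation between the signal strength and the item counts is imposed.

\begin{corollary}[A criterion for distinguishability]\label{co:dist}
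Under Assumption~\ref{as:holder} with $\beta=1$, put $d^2=\sum_{t,i}\|p_{ti}-q_{ti}\|_2^2$, using standard forms. Then $c\,d^2\le\I(P,Q)\le C\,d^2$, with constants depending only on $L$. Hence, for bounded $T$, two sequences of rank laws can be distinguished with vanishing error if and only if $d^2\to\infty$.
\end{corollary}

The criterion involves the whole item densities. Groups can satisfy it although all their mean ranks, and hence all their mean reference scores, coincide.

\subsection{The smoothness boundary}

\begin{theorem}[Optimality of the remainder]\label{th:sharp}
Let $T=1$, $0<\beta<1$ and $L>0$. There are $c,C>0$ such that, for every even $n$ and every $G\in[1,c\kappa]$, some pair $P,Q$ satisfying Assumption~\ref{as:holder} has
\[
cG\le\I(P,Q)\le CG,\qquad \Ex(P,Q)\le C+CG^2/\kappa .
\]
\end{theorem}

Thus $\kappa$ is exactly the critical scale. If $\I/\kappa\to\infty$, then always $\Ex/\I\to1$. At any diverging scale $\I=o(\kappa)$, it can happen that $\Ex/\I\to0$. For $G=\sqrt\kappa$ the profile information grows as a power of $n$, while the error of every rank test stays bounded away from zero.

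\subsection{Thurstone and Plackett--Luce laws}

\begin{theorem}[Unbounded likelihood ratios]\label{th:loc}
For every $\eps\in(0,1)$ there is $C=C(\eps,L)$ such that, for every $n$ and all $P,Q$ satisfying Assumption~\ref{as:loc},
\[
|\Ex(P,Q)-\I(P,Q)|\le\eps\,\I(P,Q)+C.
\]
\end{theorem}

The infimum in \eqref{eq:info} still ranges over all increasing maps, although the noise law is known.

\subsection{Actual-law noise and exact recovery}

\begin{proposition}[Noise of linear rank statistics]\label{pr:noise}
Let one view satisfy Assumption~\ref{as:holder} with $\beta=1$, and put it in standard form. For every real array $(f_{ij})$,
\[
\E\Big(\sum_j f_{\sigma(j)j}-\sum_{i,j}f_{ij}\,P_i\big((\tfrac{j-1}n,\tfrac jn]\big)\Big)^2\le\frac{C(L)}n\sum_{i,j}f_{ij}^2 .
\]
\end{proposition}

The expectation is under the actual ranking law, and the scores $f_{ij}$ need not be smooth or monotone. Now put $\I_{\min}=\min_{k\ne l}\I(P^k,P^l)$, with $\I_{\min}=\infty$ when $K_0=1$. The models may vary with $m$, while $L$ and $\beta$ are fixed.

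\begin{theorem}[Sharp threshold for the partition]\label{th:rec}
Let $m\to\infty$ and $\pi_{\min}=m^{-o(1)}$. Suppose that the groups satisfy Assumption~\ref{as:holder} with $\kappa=o(\log m)$, or that they satisfy Assumption~\ref{as:loc}.
\begin{enumerate}
\item[(a)] If $\limsup\I_{\min}/\log m<1$, every estimator achieves exact recovery with probability tending to zero, even if it knows the group laws.
\item[(b)] If $\liminf\I_{\min}/\log m>1$, maximum rank likelihood with the true group laws achieves exact recovery with probability tending to one.
\item[(c)] Suppose that Assumption~\ref{as:holder} holds with $\beta=1$, that $T$ and $1/\pi_{\min}$ are bounded, and that $\max_t n_t^{3/2}\le m/\log m$. If $\liminf\I_{\min}/\log m>1$, the estimator of Section~\ref{sec:est} returns $K_0$ and the exact partition with probability tending to one.
\end{enumerate}
\end{theorem}

The estimator in (c) receives only the orderings. In that range, ignorance of the item laws, their smoothness constant, and the group count does not move the threshold.

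\section{Conclusion}\label{sec:concl}

For independent items with smooth likelihood ratios, the error exponent left by ranking is the raw Chernoff information on the least favorable scale. The remainder is free of the item count under Lipschitz smoothness and has exact order $n^{(1-\beta)/(1+\beta)}$ below it. This gives the exact recovery threshold $\I_{\min}=\log m$ for a nonparametric class of multiview ranking mixtures.

The results assume complete rankings and conditional independence of items and views. The constants are not optimized, and the tuning sequences of the estimator are asymptotic. Attainment with unknown laws is proved only under the conditions of Theorem~\ref{th:rec}(c); for Thurstone and Plackett--Luce mixtures we have determined the threshold with known laws. The cost of learning the laws when the item count is larger remains open.

\appendix
\section{Proofs}

Unless stated otherwise there is one view, in standard form, and $c,C$ are positive constants depending only on $\eps,\beta,L$. We take $\eps<1/10$ and prove the theorems with a fixed multiple of $\eps$ in place of $\eps$.

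Let $\nu$ be the law of the order statistics $x_1<\cdots<x_n$ of $n$ uniform variables, and let $\E_\sigma$ denote the uniform average over $\mathfrak S_n$. For a matrix $w$, put
\[
\langle w\rangle=\E_\sigma\prod_jw_{\sigma(j)j}=\per(w)/n!,
\]
and let $\|w\|_*$ be the sum of its singular values. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The DKW inequality \citep{Massart} says that the Kolmogorov distance of $N$ iid uniform points from their law exceeds $u/\sqrt N$ with probability at most $2e^{-2u^2}$.

\subsection{A permanent inequality}

The spectral bound in the next proof is that of \citet{HanNW}, with singular values in place of eigenvalues.

\begin{lemma}\label{le:per}
Let $w_{ij}=d_jv_{ij}$, where $d_j>0$ and $e^{-M}\le v_{ij}\le e^M$. Then
\[
\langle w\rangle\le\exp\big(e^{13M}\|v\|_*/n\big)\,
\min\Big\{\prod_j\frac1n\sum_iw_{ij},\ \prod_i\frac1n\sum_jw_{ij}\Big\}.
\]
If also $|v_{ij}-v_{ij'}|\le M'|t_j-t_{j'}|^\beta$ for some points $t_j\in[0,1]$, then $\|v\|_*/n\le C(M,M',\beta)\,\kappa$.
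\end{lemma}

\begin{proof}
By \citet{Sinkhorn}, a positive matrix can be written as $w_{ij}=na_iA_{ij}b_j$, with $a_i,b_j>0$ and $A$ doubly stochastic. The weighted AM--GM inequality gives $\frac1n\sum_jw_{ij}\ge a_i\prod_jb_j^{A_{ij}}$. So the product of the row means is at least $\prod_ia_i\prod_jb_j$, and likewise for the columns. It remains to bound $n^n\per(A)/n!$.

Write $nA_{ij}=y_iv_{ij}z_j$. Since the row sums are equal, any two $y_i$ have ratio at most $e^{2M}$, and the same holds for the $z_j$. Hence $e^{-6M}\le nA_{ij}\le e^{6M}$ and $\|A\|_*\le e^{7M}\|v\|_*/n$. Subtracting the constant matrix with entries $e^{-6M}/n$ shows that the singular values of $A$ satisfy $s_1=1$ and $s_2\le1-e^{-6M}$.

Let $A=\sum_rs_ru_ru_r'^{\top}$ be a singular value decomposition, and let $\xi_r$ be iid standard complex normals. Put $X=\sum_r\sqrt{s_r}\xi_ru_r$ and $X'=\sum_r\sqrt{s_r}\xi_ru'_r$. Both have squared norm $S=\sum_rs_r|\xi_r|^2$. Wick's formula and AM--GM give
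\[
\per A=\E\prod_iX_i\prod_j\overline{X'_j}\le\frac{\E S^n}{n^n}
=\frac{n!}{n^n}\sum_{|\alpha|=n}\prod_rs_r^{\alpha_r}
\le\frac{n!}{n^n}\prod_{r\ge2}\frac1{1-s_r}.
\]
The last product is at most $\exp(e^{6M}\|A\|_*)$, which proves the first claim.

For the second, group the columns by the dyadic interval of length $2^{-l}$ containing $t_j$. Let $v^{(l)}$ replace each column by one representative of its group. Then $\|v^{(0)}\|_*\le e^Mn$. The difference $v^{(l)}-v^{(l-1)}$ has Frobenius norm at most $Cn2^{-l\beta}$ and rank at most $\min(2^l,n)\le2^{l\beta}n^{1-\beta}$. Summing over $l$ gives $\|v\|_*/n\le Cn^{(1-\beta)/2}\le C\kappa$.
\end{proof}

\subsection{Covering the order statistics}

A \emph{grid} is a sequence $0=g_0<\cdots<g_n=1$. Put
\[
I_j=[g_{j-1},g_j],\qquad W_g=\prod_jn|I_j|,\qquad
D(x,g)=\sum_j\sup_{y\in I_j}|x_j-y|^{2\beta}.
\]

\begin{lemma}\label{le:cover}
For every $\Lambda\ge1$ there are a finite indexed family $\mathcal G$ of grids and a partition $(\mathcal A_g)_{g\in\mathcal G}$ of the ordered simplex such that, with $C=C(\eps,\beta,\Lambda)$,
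\[
\sum_{g\in\mathcal G}W_g^\eps\le e^{C\kappa},\qquad
\int_{\mathcal A_g}e^{\Lambda D(x,g)}\,d\nu(x)\le e^{C\kappa}\,W_g^{1-\eps}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Put $J=\lceil A\kappa\rceil$, where $A$ is any sufficiently large constant. If $n<J$, the uniform grid alone suffices because $D\le n$. Otherwise put $b=n/J$ and $\eta=(nJ)^{-1/2}$. Split the positions into $J$ consecutive blocks of sizes $b_r\in[b/2,2b]$, ending at positions $j_r$. The \emph{anchors} of $x$ are $a_r=x_{j_r}$ for $0<r<J$, together with $a_0=0$ and $a_J=1$. Define
\[
\Delta_r=a_r-a_{r-1},\qquad \rho_r=\frac{n\Delta_r}{b_r},\qquad
\Phi(a)=\sum_rb_r\phi(\rho_r),\qquad \phi(\rho)=\rho-1-\log\rho .
\]
The grid that cuts each $[a_{r-1},a_r]$ into $b_r$ equal parts has $W=e^{-\Phi(a)}$, since $\sum_rb_r(\rho_r-1)=0$.

Partition the anchor vectors by lattice cubes of side $\eta$. For each cube that contains an anchor vector, let $a^*$ minimize $\Phi$ over the anchor vectors in its closure. Let $g$ be the grid of $a^*$, and let $\mathcal A_g$ be the set of $x$ with anchors in the cube.

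\emph{Summability.} Since $\phi(\rho)\ge(\sqrt\rho-1)^2$ and $b_r\ge1$, we have $\sqrt{b_r}\,|\rho-1|\le1+2b_r\phi(\rho)$. Also $\sqrt{b_r}\,|\rho_r-1|\ge|\Delta_r-b_r/n|/(\sqrt2\eta)$. If the cube has integer index $(z_1,\ldots,z_{J-1})$ and $z_0=0$, it follows that
\[
\Phi(a^*)\ge\sum_{r<J}\Big(\frac13\Big|z_r-z_{r-1}-\frac{b_r}{n\eta}\Big|-1\Big).
\]
Summation over the integer increments gives $\sum_gW_g^\eps\le(C/\eps)^J$.

\emph{Displacement.} Let $x\in\mathcal A_g$, and let $\bar x$ be the grid of its own anchors. Then $|\bar x_j-g_j|\le\eta$. For $j$ in block $r$ and $y\in I_j$,
\[
|x_j-y|\le e_j+\eta,\qquad e_j=|x_j-\bar x_j|+\Delta_r/b_r .
\]
Put $V_r=\Delta_r^{-2}\sum_{j\in\text{block }r}e_j^2$. Given the anchors, the blocks contain independent uniform samples of sizes $b_r-1$, or $b_J$ in the last block. By DKW, there is a universal $c_1>0$ with $\E(e^{c_1V_r}\mid a)\le2$.

If $\rho_r\le2$, then $\Delta_r^2/\eta^2\le16b$. Use $u^{2\beta}\le\eta^{2\beta}(1+u^2/\eta^2)$ and $b\eta^{2\beta}=n^{1-\beta}J^{-1-\beta}\le1/A$. The block contributes at most $(6+32V_r)/A$ to $D$.

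If $\rho_r>2$, then $\Delta_r\ge1/J\ge\eta$, so $|x_j-y|\le2\Delta_r$. The block contributes at most
\[
4b_r\Delta_r^\beta\le8b_r\rho_rJ^{-\beta}\le60A^{-\beta}b_r\phi(\rho_r).
\]

For large $A$ we therefore have $\Lambda D\le J+c_1\sum_rV_r+\eps\Phi(a)/2$. Since $e^{-\Phi(a)}\le W_g$ on $\mathcal A_g$,
\[
\int_{\mathcal A_g}e^{\Lambda D}d\nu\le(2e)^J\,W_g^{1-\eps}\,\E e^{(1-\eps/2)\Phi(a)} .
\]

\emph{The last expectation.} The vector $\Delta$ is Dirichlet$(b_1,\ldots,b_{J-1},b_J+1)$. Its density relative to Dirichlet$(b_1,\ldots,b_J)$ is $\rho_J\le2J$. Under the latter law, $\Delta_r=\Gamma_r/\Gamma$ with independent $\Gamma_r\sim\mathrm{Gamma}(b_r)$ and $\Gamma=\sum_r\Gamma_r$. Moreover
\[
\sum_rb_r\phi(\Gamma_r/b_r)=\Phi(a)+n\phi(\Gamma/n)\ge\Phi(a).
\]
Chernoff's bound gives $\Pp\{b_r\phi(\Gamma_r/b_r)>u\}\le2e^{-u}$. The expectation is thus at most $2J(4/\eps)^J$.
\end{proof}

\subsection{The lower bound in Theorem~\ref{th:main}}\label{sec:lower}

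For a grid $g$, put $\bar p_{ij}=P_i(I_j)/|I_j|$ and $F_g(\sigma)=\prod_j\bar p_{\sigma(j)j}$. Define a measure on $\mathfrak S_n$, of total mass $|\mu^P_g|$, by
\[
\mu_g^P(\sigma)=\frac{W_gF_g(\sigma)}{n!}=\frac{n^n}{n!}\prod_jP_{\sigma(j)}(I_j).
\]
Let $m_j$ be the midpoint of $I_j$. For $j\ne j'$ the diameter of $I_j\cup I_{j'}$ is at most $2|m_j-m_{j'}|$, so $|\bar p_{ij}-\bar p_{ij'}|\le C|m_j-m_{j'}|^\beta$.

\medskip\noindent\emph{Step 1: domination, by columns.} We show that a family $\mathcal G$ from Lemma~\ref{le:cover} satisfies, for every event $E$,
\begin{equation}\label{eq:dom}
P^\circ(E)\le e^{C\kappa}\sum_{g}\mu_g^P(E)^{1-\eps},\qquad
\sum_g|\mu_g^P|^\eps\le e^{C\kappa}.
\end{equation}
Under $P$, the order statistics and the ordering have joint density $F(x,\sigma)=\prod_jp_{\sigma(j)}(x_j)$ relative to $\nu$ times the uniform law. This is the rank formula of \citet{Hoeffding}. With $\lambda=1/\eps$, H\"older's inequality gives
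\begin{equation}\label{eq:holder}
\E_\sigma[F\mathbf 1_E]\le\langle w\rangle^\eps\,\big(\E_\sigma[F_g\mathbf 1_E]\big)^{1-\eps},
\qquad w_{ij}=p_i(x_j)^\lambda\,\bar p_{ij}^{\,1-\lambda}.
\end{equation}
By Taylor's formula,
\[
w_{ij}\le\bar p_{ij}+\lambda\{p_i(x_j)-\bar p_{ij}\}+C\{p_i(x_j)-\bar p_{ij}\}^2 .
\]
When we average over $i$, the linear term vanishes by \eqref{eq:standard}. The product of the column means is therefore at most $e^{CD(x,g)}$. Both $x_j$ and $m_j$ increase with $j$, so $w$ satisfies the H\"older condition of Lemma~\ref{le:per} with $t_j=(x_j+m_j)/2$. Hence $\langle w\rangle^\eps\le e^{C\kappa+\Lambda D(x,g)}$ for some $\Lambda=\Lambda(\eps,L)$.

Apply Lemma~\ref{le:cover} with this $\Lambda$, integrate \eqref{eq:holder} over $\mathcal A_g$, and sum over $g$. This proves the first part of \eqref{eq:dom}. The matrix $\bar p$ has column means one, so Lemma~\ref{le:per} also gives $|\mu_g^P|\le e^{C\kappa}W_g$. This proves the second part.

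\medskip\noindent\emph{Step 2: comparison, by rows.} For any two grids $g,g'$ we show
\begin{equation}\label{eq:pair}
\ov(\mu_g^P,\mu_{g'}^Q)\le e^{C\kappa-\I(P,Q)}.
\end{equation}
Let $h$ map each $I'_j$ linearly onto $I_j$, and put $\delta_j=\max(|I_j|,|I'_j|)$. The conditional laws of $P_i$ and $hQ_i$ on $I_j$ have log likelihood ratio at most $2L\delta_j^\beta$ in absolute value. Their relative entropy is then at most $C\delta_j^{2\beta}$, and by Jensen's inequality so is their $B_s$. Thus
\[
w_{ij}:=n\,P_i(I_j)^{1-s}Q_i(I'_j)^s\,e^{-C\delta_j^{2\beta}}\le n\int_{I_j}dP_i^{1-s}\,d(hQ_i)^s .
\]
The $i$th row mean of $w$ is at most $e^{-B_s(P_i,hQ_i)}$. Up to column factors, $w_{ij}$ equals $\bar p_{ij}^{\,1-s}\bar q_{ij}^{\,s}$, where $\bar q$ is formed from $g'$. Lemma~\ref{le:per} applies with $t_j=(m_j+m'_j)/2$, uniformly in $s$. Every grid satisfies $\sum_j|I_j|^{2\beta}\le\max(1,n^{1-2\beta})\le\kappa$. Consequently
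\[
\sum_\sigma\mu_g^P(\sigma)^{1-s}\mu_{g'}^Q(\sigma)^s
=\langle w\rangle\,e^{C\sum_j\delta_j^{2\beta}}\le e^{C\kappa-B_s(P,hQ)} .
\]
The left side dominates the overlap, and $h$ does not depend on $s$. Optimizing over $s$ proves \eqref{eq:pair}.

\medskip\noindent\emph{Step 3: the test.} Let $E=\{\sigma:\max_{g'}\mu_{g'}^Q(\sigma)\ge\max_g\mu_g^P(\sigma)\}$, with maxima over $\mathcal G$. By \eqref{eq:dom} and \eqref{eq:pair},
\[
\mu_g^P(E)\le\sum_{g'}\ov(\mu_g^P,\mu_{g'}^Q)
\le\sum_{g'}|\mu_{g'}^Q|^\eps\,e^{(1-\eps)(C\kappa-\I)}\le e^{C\kappa-(1-\eps)\I}.
\]
Therefore
\[
P^\circ(E)\le e^{C\kappa}\sum_g|\mu_g^P|^\eps\,\mu_g^P(E)^{1-2\eps}\le e^{C\kappa-(1-3\eps)\I}.
\]
The same argument bounds $Q^\circ(E^c)$.

For $T$ views, let $g$ be a tuple of grids and $\mu_g^P$ the product measure. The factor $\langle w\rangle^\eps$ in \eqref{eq:holder}, its integral, the total masses, and the affinities in Step 2 all factor over views. So \eqref{eq:dom} and \eqref{eq:pair} hold with the sum $\kappa$, and Step 3 is unchanged. \qed

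\subsection{The upper bounds and Corollary~\ref{co:dist}}

Put $S_\eps=[\eps,1-\eps]$. For $s\in S_\eps$ and $p,q>0$,
\begin{equation}\label{eq:point}
c\,p^{1-s}q^s\log^2(q/p)\ \le\ (1-s)p+sq-p^{1-s}q^s\ \le\ (\sqrt p-\sqrt q)^2 .
\end{equation}
For the first inequality, the function $(1-s)e^{-s\ell}+se^{(1-s)\ell}-1$ has a double zero at $\ell=0$ and second derivative at least $\eps s(1-s)$. For the second, add the nonnegative middle expression with $s$ replaced by $1-s$, and use AM--GM.

In the next lemma we use standard forms under Assumption~\ref{as:holder}, and the original scale under Assumption~\ref{as:loc}.

\begin{lemma}\label{le:tame}
There are $c_0,b_0>0$ such that $e^{-B_s(P_i,Q_i)}\ge c_0$ for all $i$ and $0<s<1$. Moreover, every map $h$ of a view is of one of two types.
\begin{itemize}
\item Tame: $B_s(P_i,hQ_i)\le b_0$ for all $i$ and all $s\in S_\eps$.
\item Wild: $e^{-B_s(P_i,hQ_i)}\le c_0/2$ for all $i$ and all $s\in S_\eps$.
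\end{itemize}
\end{lemma}

\begin{proof}
Any two of the $2n$ item laws satisfy $P'(A)\le\varrho(P''(A))$ for all sets $A$, where $\varrho$ is a fixed increasing function with $\varrho(0+)=0$. Under Assumption~\ref{as:holder} take $\varrho(u)=e^{2L}u$. Under Assumption~\ref{as:loc} use tightness and the boundedness of density ratios on compact sets. It follows that $o=\ov(P_i,Q_i)$ satisfies $1\le o+\varrho(o)$, so $o\ge c_0$. It also follows that $\ov(P_{i'},hQ_{i'})\le2\varrho(\ov(P_i,hQ_i))$ for all $i,i'$.

Finally, $\ov\le e^{-B_s}$ for every $s$, and H\"older's inequality gives $e^{-B_s}\le2\ov^\eps$ on $S_\eps$. If $h$ is not tame, all its affinities on $S_\eps$ are thus at most $2\{2\varrho(e^{-b_0})\}^\eps$. This is at most $c_0/2$ for large $b_0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:main} and~\ref{th:loc}]
Choose $h$ with $\max_{s\in S_\eps}B_s(P,hQ)\le\I+1$. Replacing a wild map by the identity preserves this inequality, so we may assume that the maps of all views are tame. Write $B(s)=B_s(P,hQ)$, which is concave and nonnegative, and let $s$ maximize it on $S_\eps$.

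Under the product law proportional to $dP^{1-s}d(hQ)^s$, the log likelihood ratio $\ell=\log\{d(hQ)/dP\}$ has mean $-B'(s)$. By \eqref{eq:point} and tameness, its variance is at most $Ce^{b_0}\sum_{t,i}(1-e^{-B_s(P_{ti},h_tQ_{ti})})\le CB(s)$. Data processing and Chebyshev's inequality give
\begin{align*}
\ov(P^\circ,Q^\circ)&\ge\ov(P,hQ)=e^{-B(s)}\,\E\min\{e^{-s\ell},e^{(1-s)\ell}\}\\
&\ge\tfrac12\exp\big[-B(s)-\max\{-sB'(s),(1-s)B'(s)\}-C\sqrt{B(s)}\big].
\end{align*}
At an interior maximizer, $B'(s)=0$. At $s=\eps$, concavity and nonnegativity give $0\le-B'(s)\le B(s)/(1-\eps)$, and the other endpoint is symmetric. The maximum in the exponent is therefore at most $2\eps B(s)$. Hence $\Ex\le(1+3\eps)\I+C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:dist}]
Taking the identity for $h$ and bounding $B_s$ by relative entropy gives $\I\le Cd^2$. Conversely, fix a view and a map $h$, and put $S=\sum_iH^2(P_i,hQ_i)\le2\sum_iB_{1/2}(P_i,hQ_i)$. The pooled law $\bar\mu$ of $hQ$ has distribution function $h^{-1}$. By convexity of $H^2$, it is within Hellinger distance $\sqrt{S/n}$ of the uniform law, so $\|h^{-1}-\mathrm{id}\|_\infty\le\sqrt{S/n}$. Since $d(hQ_i)=(q_i\circ h^{-1})\,d\bar\mu$ and $\log q_i$ is bounded and Lipschitz, $H^2(hQ_i,Q_i)\le CS/n$. The triangle inequality gives $\sum_i\|p_i-q_i\|_2^2\le CS$. Sum over the views and apply Theorem~\ref{th:main}.
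\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

Put $\alpha=\sqrt{G/n}$, $f=\lceil\sqrt{n\kappa}\,\rceil$ and $\omega=2\pi f/n$. If $c$ is small, the condition $1\le c\kappa$ forces $n$ to be large, so $\alpha\le1/2$ and $\omega\le1$. Also $\alpha^2/\omega^2\le G/\kappa\le c$. Let $P$ have iid uniform items, and let
\[
q_i(u)=1+\alpha\zeta_i\cos(2\pi fu),
\]
where half the signs $\zeta_i$ are $+1$ and half are $-1$. Since $\alpha f^\beta\le2\sqrt{G/\kappa}$, Assumption~\ref{as:holder} holds for small $c$.

The identity map gives $\I\le Cn\alpha^2$. The two item laws of $Q$ have squared Hellinger distance at least $c\alpha^2$, and this is unchanged by $h$. One of them is thus at squared distance at least $c\alpha^2/4$ from the uniform law. So $B_{1/2}(P,hQ)\ge cn\alpha^2$ for every $h$, and $\I$ has order $G$.

Let $R=dQ^\circ/dP^\circ$. Take independent $x,x'\sim\nu$, and put $c_j=\cos(2\pi fx_j)$ and $c'_j=\cos(2\pi fx'_j)$. Then $\E_\sigma R^2=\E\langle w\rangle$, where $w_{ij}=(1+\alpha\zeta_ic_j)(1+\alpha\zeta_ic'_j)$. This matrix has rank at most two and column means $1+\alpha^2c_jc'_j$. Lemma~\ref{le:per}, Cauchy--Schwarz, and the symmetry $u\mapsto1-u$ give, with $N=n/2$,
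\[
\E_\sigma R^2\le C\,\E\exp\Big(\alpha^2\sum_{j\le n}c_jc'_j\Big)\le C\,\E\exp\Big(2\alpha^2\sum_{j\le N}c_jc'_j\Big).
\]

Let $\Gamma_j$ and $\Gamma'_j$ be the arrival times of independent unit Poisson processes, with increments $e_j$ and $e'_j$. The density of $(nx_j)_{j\le N}$ relative to $(\Gamma_j)_{j\le N}$ is $\frac{n!}{N!\,n^N}(1-y/n)_+^Ne^y$, where $y$ is the last coordinate. It is largest at $y=N$, where Stirling's formula bounds it by a constant. By the product formula for cosines and Cauchy--Schwarz, it suffices to bound, for either sign,
\[
\E\exp\Big(2\alpha^2\operatorname{Re}\sum_{j\le N}z_j\Big),\qquad z_j=\exp\{\mathrm i\omega(\Gamma_j\pm\Gamma'_j)\}.
\]

We have $\E(z_j\mid\text{past})=\rho z_{j-1}$, where $|\rho|=(1+\omega^2)^{-1}$ and hence $|1-\rho|\ge\omega^2/2$. The martingale differences $d_j=z_j-\rho z_{j-1}$ satisfy $|d_j|\le\omega(e_j+e'_j+2)$, and
\[
\sum_{j\le N}z_j=\frac{\rho z_0-\rho z_N+\sum_{j\le N}d_j}{1-\rho}.
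\]
The exponent is therefore at most $8\alpha^2/\omega^2$ plus a real martingale with increments bounded by $(4\alpha^2/\omega)(e_j+e'_j+2)$. As $\alpha^2/\omega$ is small, each increment has conditional exponential moment at most $1+C\alpha^4/\omega^2$. It follows that
\[
\E_\sigma R^2\le C\exp(Cn\alpha^4/\omega^2)\le C\exp(CG^2/\kappa).
\]
Finally,
\[
1=(\E_\sigma R)^2\le\E_\sigma\min(R,1)\cdot\E_\sigma[R\max(R,1)]\le2\ov(P^\circ,Q^\circ)\,\E_\sigma R^2 ,
\]
which gives the bound on $\Ex$. \qed

\subsection{The lower bound in Theorem~\ref{th:loc}}

By Lemma~\ref{le:tame}, $\I\le n\log(1/c_0)$, so we may assume that $n$ is large.

\medskip\noindent\emph{Step 1: perturbed affinities.} Suppose that a map $h$ and numbers $a_i(s)\in[0,1]$ satisfy
\begin{equation}\label{eq:pert}
a_i(s)\le e^{-B_s(P_i,hQ_i)}+\delta\{1-a_i(s)\}+\delta'\qquad(i\le n,\ s\in S_\eps).
\end{equation}
If $\delta,\delta'\ge0$ are small enough in terms of $\eps$ and $L$, then
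\begin{equation}\label{eq:pert2}
\sup_{s\in S_\eps}\sum_i-\log a_i(s)\ge(1-2\eps)\I-e^{b_0}\delta'n .
\end{equation}
Indeed, if $h$ is wild then $a_i(s)\le c_0$, and the sum is at least $\I$. If $h$ is tame, then \eqref{eq:pert} and $\log(1+u)\le u$ give
\[
B_s(P_i,hQ_i)\le-(1+e^{b_0}\delta)\log a_i(s)+e^{b_0}\delta'.
\]
Sum over $i$, and note that $\max_{S_\eps}B_s(P,hQ)\ge(1-\eps)\I$ by concavity and nonnegativity.

\medskip\noindent\emph{Step 2: forgetting the order in the tails.} Fix a small $\tau>0$, on which constants may now depend, and put both models in standard form. On $[\tau/2,1-\tau/2]$, the logarithms of
\[
p_i(u),\qquad P_i([0,u])/u,\qquad P_i([u,1])/(1-u)
\]
are uniformly bounded and Lipschitz. This is because the interval corresponds to a subset of a fixed compact set on the original scale.

Use the construction of Lemma~\ref{le:cover} with $\beta=1$ and $A\ge4/\tau$. Choose block endpoints $j_-\in[\tau n,2\tau n]$ and $j_+\in[n-2\tau n,n-\tau n]$. Shuffle the positions $j<j_-$ uniformly, and likewise the positions $j>j_+$. This can only increase the overlap. The shuffled ordering and the middle order statistics have density $\prod_jp_{\sigma(j)j}(x)$, where
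\[
p_{ij}(x)=\begin{cases}
P_i([0,x_{j_-}])/x_{j_-},&j<j_-,\\
p_i(x_j),&j_-\le j\le j_+,\\
P_i([x_{j_+},1])/(1-x_{j_+}),&j>j_+.
\end{cases}
\]
By Hoeffding's inequality, the event $\Omega=\{|x_{j_\pm}-j_\pm/n|\le\tau/4\}$ fails with probability at most $4e^{-n\tau^2/8}$ under either model. Keep only the grids whose cells $\mathcal A_g$ meet $\Omega$. Their tail intervals $[0,g_{j_--1}]$ and $[g_{j_+},1]$ have lengths in $[\tau/2,3\tau]$. For a tail position $j$, redefine $\bar p_{ij}$ as the average of $p_i$ over the whole tail interval, and keep $\mu_g^P=W_gF_g/n!$.

Step 1 of Section~\ref{sec:lower} applies on $\Omega$, for three reasons.
\begin{itemize}
\item The columns of $p_{ij}(x)$ and of $\bar p_{ij}$ still have mean one.
\item The tail columns take only two values, so they add $O(1)$ to $\|v\|_*/n$ in Lemma~\ref{le:per}.
\item Since $x_{j_\pm}$ are anchors, the tail columns satisfy $|p_{ij}(x)-\bar p_{ij}|\le C(\eta+2J/n)\le C/\sqrt n$. Their quadratic Taylor terms add $O(1)$ in total.
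\end{itemize}
Thus \eqref{eq:dom} holds for the shuffled laws with $\kappa=1$, after adding $4e^{-n\tau^2/8}$ to its first bound.

In Step 2 of that section, replace the lengths $|I_j|$ within each tail by their average. By AM--GM this only increases $W_g$, and the same holds for $g'$. Use the factors $e^{-C\delta_j^2}$ for middle columns only. The row bound of Lemma~\ref{le:per} becomes
\begin{equation}\label{eq:coll}
\ov(\mu_g^P,\mu_{g'}^Q)\le C\prod_ia_i(s),
\end{equation}
where $a_i(s)$ is the affinity $e^{-B_s}$ of $P_i$ and $hQ_i$ after each tail is collapsed to a point. So far $h$ is specified only between the tails. Extend it to each tail by a translation on the original scale.

\medskip\noindent\emph{Step 3: collapsing the tails loses little.} Let $f$ and $S$ be the density and survival function of the noise. For item $i$, the upper tail has masses $S(t)$ and $S(t')$ under $P_i$ and $hQ_i$, where $t,t'\to\infty$ uniformly as $\tau\to0$. The overshoots have densities $f_t(z)=f(t+z)/S(t)$ and $f_{t'}$. By \eqref{eq:point}, collapsing this tail raises the affinity by at most $S(t)^{1-s}S(t')^sH^2(f_t,f_{t'})$.

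The family $(f_t)$ has Fisher information $\iota(t)^2=\Var\{(f'/f)(\xi)\mid\xi>t\}$. The ratio of $\iota(t)$ to the hazard $f(t)/S(t)$ tends to zero, and so does its lower-tail analogue:
\begin{itemize}
\item For normal noise, $\iota\le1$ and the hazard is at least $|t|$ in both tails.
\item For Gumbel noise, $(f'/f)(\xi)+1=e^{-\xi}$ is standard exponential. In the upper tail, $\iota\le e^{-t}$ and the hazard tends to one. In the lower tail, $\iota=1$ and the hazard is $e^{|t|}$.
\end{itemize}
Hence $H(f_t,f_{t'})\le\frac12|\int_t^{t'}\iota|\le\delta_1|\log\{S(t)/S(t')\}|$, where $\delta_1\to0$ as $\tau\to0$. The first inequality of \eqref{eq:point} now bounds the increase in affinity by $C(\eps)\delta_1^2\{1-a_i(s)\}$, with $C(\eps)$ independent of $\tau$. The lower tail is treated identically.

For small $\tau$, then, \eqref{eq:pert} holds with small $\delta$ and $\delta'=0$. Combining \eqref{eq:pert2}, \eqref{eq:coll}, and the test of Section~\ref{sec:lower} gives
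\[
\ov(P^\circ,Q^\circ)\le Ce^{-(1-5\eps)\I}+8e^{-n\tau^2/8}.
\]
This proves the theorem when $\I\le n\tau^2/8$.

\medskip\noindent\emph{Step 4: the case $\I>n\tau^2/8$.} Work on the original scale. The envelope $f^*=\sup_{|\theta|\le L}f(\cdot-\theta)$ is integrable. Let $\chi$ be a Lipschitz cutoff equal to one on $[-R,R]$ and to zero outside $[-R-1,R+1]$. Let $P'_i$ have density proportional to $\chi f(\cdot-\theta_i)+(1-\chi)f^*$, and define $Q'_i$ likewise. Their density ratios are constant in the tails, so $P'$ and $Q'$ satisfy Assumption~\ref{as:holder} with $\beta=1$ and a constant depending on $R$ and $L$.

For any small $\gamma>0$, a large $R$ gives $P_i\le e^\gamma P'_i$ and $Q_i\le e^\gamma Q'_i$. Then $\Ex(P,Q)\ge\Ex(P',Q')-\gamma n$. The item densities change by at most $2\gamma$ in $L^1$. By H\"older's inequality, $a_i(s)=e^{-B_s(P'_i,hQ'_i)}$ satisfies \eqref{eq:pert} for every $h$, with $\delta=0$ and $\delta'=2(2\gamma)^\eps$. So \eqref{eq:pert2} gives $\I(P',Q')\ge(1-2\eps)\I-e^{b_0}\delta'n$. Choose $\gamma$ with $\gamma+e^{b_0}\delta'\le\eps\tau^2/8$. Theorem~\ref{th:main} for $P',Q'$ then yields $\Ex(P,Q)\ge(1-4\eps)\I-C$. \qed

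\subsection{Proofs of Proposition~\ref{pr:noise} and Theorem~\ref{th:rec}}

\begin{proof}[Proof of Proposition~\ref{pr:noise}]
Let $S_f$ be the centered statistic, and normalize so that $\frac1n\sum_{i,j}f_{ij}^2\le1$. By linearity we may treat separately the entries with $|f_{ij}|\le1$ and the remaining ones.

Suppose first that all $|f_{ij}|\le1$. Then $\E\exp(\sum_jf_{\sigma(j)j})=\int\langle w\rangle\,d\nu$, where $w_{ij}=p_i(x_j)e^{f_{ij}}$. This matrix is within Frobenius distance $C\sqrt n$ of $(p_i(x_j))$, so $\|w\|_*/n\le C$. The column bound of Lemma~\ref{le:per} gives
\[
\langle w\rangle\le C\exp\Big(\frac1n\sum_{i,j}p_i(x_j)f_{ij}\Big).
\]
Let $g$ be the uniform grid. By Cauchy--Schwarz, the exponent differs from the centering term by at most $C\sqrt{D(x,g)}$. DKW now gives $\E e^{S_f}\le C$. The same holds for $-f$, so $\E S_f^2\le C$.

Suppose next that every nonzero entry has $|f_{ij}|>1$. Then $\frac1n\sum_{i,j}|f_{ij}|\le1$, and the centering term is bounded. Given $x$, a transposition changes the probability of an ordering by a factor at most $e^{4L}$. Hence $\Pp\{\sigma(j)=i\}\le C/n$. Applying this again to the remaining positions gives $\Pp\{\sigma(j)=i,\sigma(j')=i'\}\le C/n^2$ for $j\ne j'$. Expanding the square gives $\E S_f^2\le C$.
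\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rec}]
(a) By Theorem~\ref{th:main} or~\ref{th:loc}, the Bayes error $R^*$ for one subject satisfies
\[
R^*\ge\pi_{\min}\max_{k\ne l}e^{-\Ex(P^k,P^l)}\ge m^{-1+c}
\]
for some $c>0$ and large $m$. The labels are independent given the data, and a partition corresponds to at most $K_0!$ labelings. The success probability is at most $K_0!(1-R^*)^m$, which tends to zero because $K_0=m^{o(1)}$.

(b) The error probability for one subject is at most $K_0\max_{k\ne l}e^{-\Ex(P^k,P^l)}=o(1/m)$.

(c) Constants may now depend on the bounds for $T$ and $1/\pi_{\min}$. Let $p^k$ be the vector of standard-form densities of group $k$, and let $\vartheta^k$ be the vector of their bin averages. The Lipschitz condition gives $\|\vartheta^k-p^k\|\le C$. By Corollary~\ref{co:dist}, distinct centers $\vartheta^k$ are at distance at least $c\sqrt{\log m}-C>20r_m$ for large $m$.

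Write the data matrix of one half as $\Theta+\Xi$, where $\Theta$ contains the centers of the subjects' groups. By Proposition~\ref{pr:noise}, each noise vector has second-moment operator of norm at most $C$. Its squared norm and the dimension of the feature space are at most $C\max_tn_t^{3/2}$. The matrix Chernoff inequality \citep[Theorem 5.1.1]{Tropp} states that independent positive semidefinite $d\times d$ matrices $X_a$ of norm at most $R$ satisfy $\E\|\sum_aX_a\|\le2\|\sum_a\E X_a\|+R\log d$. It gives $\E\|\Xi\|_{\rm op}^2\le Cm$.

We next use a standard projection bound; compare \citet{AwasthiSheffet}. For large $m$, $\operatorname{rank}\Theta\le K_0\le\lceil r_m\rceil$. The projected data matrix then differs from $\Theta$ by a matrix of rank at most $2\lceil r_m\rceil$ and operator norm at most $2\|\Xi\|_{\rm op}$. The expected sum of squared distances from the projected points to their centers is thus $O(r_mm)$. With probability tending to one, fewer than $m'/\sqrt{r_m}$ points are farther than $r_m$ from their center, and each group has at least $\pi_{\min}m'/2$ subjects.

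On this event, every dense point is within $3r_m$ of a center, and every center has a dense point within $r_m$. Step 2 therefore selects exactly one point for each center, so $\widehat K=K_0$ and the two halves are matched correctly. For large $m$, the convex sets in Step 3 contain the coordinates of $\vartheta^k$. After relabeling, $\|\widehat p^{\,k}-p^k\|\le Cr_m$.

For densities $p,q$ with values in $[1/M_m,M_m]$ and $\lambda=1/\eps$, Taylor's formula gives
\[
\int p^\lambda q^{1-\lambda}\le1+\lambda^2M_m^{2\lambda}\|p-q\|_2^2 .
\]
Since $M_m^{2\lambda}r_m^2=o(\log m)$, H\"older's inequality yields, uniformly over events $E$,
\[
P^k(E)\le m^{o(1)}\widehat P^k(E)^{1-\eps},\qquad
\widehat P^k(E)\le m^{o(1)}P^k(E)^{1-\eps}.
\]
Apply the second inequality to the optimal rank test between $P^k$ and $P^l$. It shows that the fitted rank laws have overlap at most $m^{o(1)}e^{-(1-\eps)\Ex(P^k,P^l)}$. Under $\widehat P^k$, the error of Step 4 is at most the sum of these overlaps over $l\ne k$. By the first inequality and Theorem~\ref{th:main}, its error under $P^k$ is at most
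\[
m^{o(1)}\exp\{-(1-\eps)^3\I_{\min}\},
\]
which is $o(1/m)$ for small fixed $\eps$. The subjects being classified are independent of the fitted laws, so a union bound completes the proof.
\end{proof}

\end{document}
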